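# Global Bounded Planning in Passive POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning under information-rate constraints on memory and sensing is not a convex problem, and its forward-backward algorithms guarantee only local optimality. We give a deterministic algorithm which approximates the global optimum, and the entire rate-distortion boundary, to within a factor $1+\epsilon$ and an additive term $\eta$. For fixed numbers of world and memory states, its running time is polynomial in the size of the model, in $1/\epsilon$, in $\log(1/\eta)$ and in the *logarithm* of the horizon. No mixing or observability assumption is made. Unless P = NP, neither number of states can be left unbounded.

## 1. Introduction

### 1.1. Planning with Bounded Information

A Passive POMDP describes an agent which follows a process that it cannot influence. The world states $W_1,\ldots,W_n\in\mathcal W$ form a Markov chain with transition function $p$, and each emits an observation $O_t\in\mathcal O$ through a channel $\sigma$. The agent draws a memory state $M_t\in\mathcal M$ from a distribution $q_t(M_t|M_{t-1},O_t)$ and pays $d(W_t,M_t)$. All three domains are finite. The sequence $q=(q_1,\ldots,q_n)$ is the agent's *policy*.

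Fox & Tishby (2012) posed the problem of minimizing the average cost when the information flowing into $M_t$ from the memory and from the sensors is limited. Their main result (theorem 5 there) concerns the Lagrangian of this problem. It states that a forward-backward algorithm approaches a local minimum, in the sense that changing any single $q_t$ gives a vanishing improvement. It bounds neither the number of iterations nor the distance from the global minimum.

### 1.2. From Local to Global Optima

That distance can be large. Suppose that a fair bit is shown in the first of two steps, and must be reported in the second, with unit cost for an error. The policy which always outputs 0 has average cost $1/4$, and no change to one step improves it. Storing the bit and repeating it costs only the price of the information, which may be arbitrarily small. Moreover, the rate-distortion region need not be convex, so even global minimizers of the Lagrangian may miss part of its boundary.

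Our main result, theorem 6, addresses both difficulties. Let $N=|\mathcal M||\mathcal W|$, and let $s$ be the bit length of the model. In time

$$\left(\log\frac{16nN}{\epsilon\eta}\right)^{O(N^3)}\epsilon^{-O(N^2)}\,s^{O(1)}$$

we compute a list of policies which approximately dominates every policy. That is, for any $q$, some member of the list has distortion and three information rates which are each at most $1+\epsilon$ times those of $q$, plus $\eta$. One list serves all multipliers and all capacities. The result also holds when actions do affect the world.

For fixed $N$ and accuracy, and a long horizon, this is less time than a single forward pass. The policies are therefore returned in compressed form. We build them by repeatedly joining shorter policies and discarding near-duplicates. The main task is to show that the resulting errors, which occur throughout the horizon, accumulate only by a power of $\log n$.

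Section 2 fixes the notation. Section 3 treats a single step by convex optimization. Section 4 bounds the accumulation of errors and proves the main theorem. Section 5 shows that both $|\mathcal W|$ and $|\mathcal M|$ must be bounded.

### 1.3. Related Work

Tanaka et al. (2017) study the related problem of MDPs regularized by transfer entropy. They prove that the limit points of a forward-backward Arimoto-Blahut iteration are stationary. He et al. (2024) approach the nonanticipative rate-distortion function by dynamic programming over beliefs. Such programs can be approximated on a grid, as in Lovejoy (1991), but this visits each of the $n$ steps. Kutay et al. (2026) bound the loss caused by finite memory in discounted POMDPs, without rate constraints. We know of no earlier global guarantee for our problem in time polynomial in $\log n$.

With its marginals treated as free parameters, our problem becomes the control of an unobserved Markov chain. Over an infinite horizon such problems cannot in general be approximated (Madani et al., 2003), although they can under an ergodicity condition (Chatterjee et al., 2024).

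For time-invariant strategies with bounded memory, Bose et al. (2024) use floating-point rounding, justified by a relative perturbation bound for homogeneous chains (see also O'Cinneide, 1993). Our policies vary with time, which can make a finite memory strictly more powerful (Cover, 1969; Hellman & Cover, 1970).

Our treatment of time-varying chains comes from the *coin problem*. A read-once branching program of constant width and length $n$ cannot detect a bias below an inverse power of $\log n$ (Brody & Verbin, 2010; Steinberger, 2013; see also Cohen et al., 2014; Steinke et al., 2014). We borrow the idea of fixing interleaved parts of the input so that collisions reduce the width. The form we need, theorem 3, allows arbitrarily small transition probabilities and controls the relative error, so we prove it in full.

The variational form of mutual information is that of Blahut (1972), applied to this setting by Fox & Tishby. Keeping one solution in each cell of a geometric grid is a standard way to approximate Pareto sets (Papadimitriou & Yannakakis, 2000).

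## 2. Preliminaries

The *joint belief* $\theta_t$ is the distribution of $(M_{t-1},W_t)$, written as a row vector of length $N$. The model consists of rational $\theta_1$, $p$, $\sigma$ and $d$, of total bit length $s$. We assume that $|\mathcal M|\ge2$, and that the cost is normalized to $0\le d\le1$. Until section 5 we allow a controlled transition $p(W_{t+1}|W_t,M_t)$. Logarithms are natural unless marked otherwise, and inequalities between arrays are entrywise.

A policy is evaluated by the vector $J(q)=(\mathcal D,\mathcal I_C,\mathcal I_M,\mathcal I_S)$, where

$$\mathcal D=\frac1n\sum_{t=1}^n \mathrm E\,d(W_t,M_t),\qquad \mathcal I_C=\frac1n\sum_{t=1}^n I(M_{t-1},O_t;M_t),$$

$$\mathcal I_M=\frac1n\sum_{t=1}^n I(M_{t-1};M_t|O_t),\qquad \mathcal I_S=\frac1n\sum_{t=1}^n I(O_t;M_t|M_{t-1}).$$

It is *feasible* for capacities $R_M,R_S\ge0$ if

$$\mathcal I_C\le R_M+R_S,\qquad \mathcal I_M\le R_M,\qquad \mathcal I_S\le R_S. \tag{1}$$

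The least distortion of a feasible policy is $\mathcal D^*(R_M,R_S)$. For non-negative multipliers $\gamma_C,\gamma_M,\gamma_S$ with sum $\gamma$, the Lagrangian is

$$\mathcal L_n(q)=\mathcal D+\gamma_C\mathcal I_C+\gamma_M\mathcal I_M+\gamma_S\mathcal I_S,$$

and $\mathcal L_n^*$ is its global minimum. Both minima exist by compactness. A constant policy shows that $\mathcal L^*_n\le1$.

Let $\epsilon,\eta\in(0,1]$, which we may take to be powers of 2. We use the parameters

$$L=\left\lceil\log_2\frac{16nN}{\epsilon\eta}\right\rceil,\qquad Z=2^L,\qquad \rho=Z^{-3},\qquad \tau=Z^{-5},$$

$$K=(560L)^{N-1},\qquad \delta=\frac{\epsilon}{4LK}.$$

Note that $Z\ge32$ and $nN\le Z/16$.

## 3. One-Step Optimization

### 3.1. Variational Principle

A *step* $a$ consists of distributions $q(\cdot|m,o)$, $r_C(\cdot)$, $r_M(\cdot|o)$ and $r_S(\cdot|m)$ on $\mathcal M$, for all $m$ and $o$, with every probability at least $\rho/|\mathcal M|$. The steps form a polytope $\mathcal A$, which is a product of simplices.

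Each step has an $N\times N$ stochastic matrix

$$A_a\big((m,w),(m',w')\big)=\sum_o\sigma(o|w)\,q(m'|m,o)\,p(w'|w,m').$$

It also has an $N\times4$ cost matrix $c_a$. In row $(m,w)$ the first entry is

$$\sum_{o,m'}\sigma(o|w)\,q(m'|m,o)\,d(w,m'),$$

and the other three are

$$\sum_o\sigma(o|w)\,\mathrm D_{\mathrm{KL}}\big(q(\cdot|m,o);r\big)\qquad\text{for } r=r_C,\ r_M(\cdot|o),\ r_S(\cdot|m).$$

The matrix $A_a$ is linear in $a$. Each entry of $c_a$ is convex in $a$, and lies in $[0,Z]$ because $\log(|\mathcal M|/\rho)\le4\log Z\le Z$.

A *word* $u$ is a sequence of steps, of length $|u|$. Its *signature* $(A_u,c_u)$ is defined by the associative rule

$$A_{uv}=A_uA_v,\qquad c_{uv}=c_u+A_uc_v. \tag{2}$$

In particular $0\le c_u\le|u|Z$. A word $u=a_1\cdots a_n$ contains a policy $q^u$, with joint beliefs $\theta_t=\theta_1A_{a_1}\cdots A_{a_{t-1}}$. We assign it the vector

$$G(u)=\frac1n\theta_1c_u=\frac1n\sum_{t=1}^n\theta_tc_{a_t}.$$

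**Theorem 1.** *Every word $u$ of length $n$ has $J(q^u)\le G(u)$. For every policy $q$, some word $u$ of length $n$ has $G(u)\le J(q)+1/Z$.*

*Proof.* If $\bar q_t$ is the distribution of $M_t$, then

$$\mathrm E\,\mathrm D_{\mathrm{KL}}\big(q_t(\cdot|M_{t-1},O_t);r_C\big)=I(M_{t-1},O_t;M_t)+\mathrm D_{\mathrm{KL}}(\bar q_t;r_C).$$

The same identity holds conditionally on $O_t$ with $r_M$, and conditionally on $M_{t-1}$ with $r_S$. This proves the first claim.

Given $q$ with joint beliefs $\theta_t$, let $a_t$ consist of $q_t$ and its three true marginals, chosen arbitrarily on null conditioning events. Although $a_t$ may lie outside $\mathcal A$, the identity gives $J(q)=\frac1n\sum_t\theta_tc_{a_t}$, with the convention $0\cdot\infty=0$.

Obtain $a'_t\in\mathcal A$ by mixing each distribution in $a_t$ with the uniform one, giving the latter weight $\rho$. By convexity, $c_{a'_t}\le c_{a_t}+\rho$. The two processes can be coupled to separate with probability at most $\rho$ in each step, so the new joint belief $\theta'_t$ is within $(t-1)\rho$ of $\theta_t$ in total variation. Hence

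$$\theta'_tc_{a'_t}\le\theta_tc_{a'_t}+(t-1)\rho Z\le\theta_tc_{a_t}+n\rho Z,$$

and $n\rho Z\le1/Z$. $\square$

### 3.2. Cells of Signatures

We say that a word $v$ *covers* a word $u$ of the same length if

$$|A_v-A_u|\le\delta\min(A_u,A_v)+4\tau,\qquad c_v\le(1+\delta)c_u+4\tau. \tag{3}$$

Let $z_j=\tau((1+\delta)^j-1)$ for $j\ge0$, and call the intervals $[z_j,z_{j+1})$ *bins*. Only $O(L/\delta)$ bins meet $[0,Z^2]$. A *cell* is a choice of one of these bins for each entry of a signature. The number of cells is

$$\Gamma=O(L/\delta)^{N^2+4N}.$$

Suppose that $x,y\ge0$, $x\ge z_j-\tau$ and $y\le z_{j+1}+\tau$. Since the bin has width $\delta(z_j+\tau)$,

$$y-x\le\delta(z_j+\tau)+2\tau\le\delta x+4\tau. \tag{4}$$

Thus two words of the same length cover each other whenever their signatures are entrywise within $\tau$ of one cell.

### 3.3. Covering Algorithm

For each cell, define a function $g$ on $\mathcal A$ as the maximum of the following terms:

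- $z_j-x$ and $x-z_{j+1}$, for each entry $x$ of $A_a$, where $j$ is the bin assigned to that entry;
- $x-z_{j+1}$, for each entry $x$ of $c_a$, where $j$ is the bin assigned to that entry.

The costs are only bounded from above, so $g$ is convex.

---
**Algorithm 1** One-Step Covering

**Input:** $p,\sigma,d,n,\epsilon,\eta$
**Output:** a set $\mathcal Q_1$ of steps

1. For each cell, find a rational $a\in\mathcal A$ with $g(a)\le\min_{\mathcal A}g+\tau$.
2. Return these steps.

---

**Theorem 2.** *Algorithm 1 runs in time $\Gamma\cdot\mathrm{poly}(s,L/\delta)$. Every step is covered by one of the at most $\Gamma$ steps it returns.*

*Proof.* We use the ellipsoid method (Grötschel et al., 1988, chapter 4). It applies to a Lipschitz convex function on a rational polytope which can be evaluated to any given number of bits in polynomial time. It finds a rational point of the polytope whose value is within $\tau$ of the minimum. Its time is polynomial in the encoding lengths, in $\log(1/\tau)$ and in the logarithm of the Lipschitz constant.

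On $\mathcal A$, all partial derivatives of the signature are $O(Z^4)$, and the endpoints $z_j$ have $\mathrm{poly}(L/\delta)$ bits. This gives the running time.

Given a step $a$, take the cell containing its signature. Then $g(a)\le0$, so the step $a'$ returned for this cell has $g(a')\le\tau$. Apply inequality 4 in both directions to the transition entries, and in one direction to the costs. It shows that $a'$ covers $a$. $\square$

## 4. Sequential Rate-Distortion

### 4.1. Variation of the Cost-to-Go

Changing each of $k$ matrices by a factor $1+\delta$ can in general change their product by $(1+\delta)^k$. For stochastic matrices of fixed size the effect is far smaller. The reason is that the conditional expectation of a final cost can move only a short total distance along a chain with few states.

**Theorem 3.** *Let $X_0,\ldots,X_k$ be a Markov chain, not necessarily homogeneous, in which each $X_t$ takes at most $N$ values. Let $f$ take values in $[0,1]$, and put $V_t=\mathrm E[f(X_k)|X_t]$. For every $\Lambda\ge1$,*

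$$\sum_{t=1}^k\mathrm E|V_t-V_{t-1}|\le(112\Lambda)^{N-1}\left(\mathrm Ef(X_k)+k^2e^{-\Lambda}\right).$$

*Proof.* We use induction on $N$. For $N=1$ the sum is zero. Let $N\ge2$, and write

$$\Delta_t=V_t-V_{t-1},\qquad\mu=\mathrm Ef(X_k),\qquad\beta=k^2e^{-\Lambda},\qquad K'=(112\Lambda)^{N-2}.$$

After relabeling and adding states of probability zero, every state space is $\{1,\ldots,N\}$.

*Random maps.* Any transition matrix is realized by a random map $F$ of the state space, in the sense that $F(x)$ is distributed as row $x$. By compactness, choose a realization which minimizes the probability that $F$ is a permutation.

At most one permutation then has positive probability. Indeed, suppose that two do, and exchange their values at a point where they differ. This gives two non-injective maps whose 0-1 matrices have the same sum as before. Moving equal mass from the permutations to these maps contradicts minimality.

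We can therefore write $X_t=F_t(X_{t-1})$, where $X_0,F_1,\ldots,F_k$ are independent, and each $F_t$ is either one fixed permutation $\pi_t$ or non-injective. Let $\xi_t$ indicate the latter event, and let $\kappa_t=\mathrm E\xi_t$. Let $\mathcal F_t$ be generated by $X_0,F_1,\ldots,F_t$. Then $V_t=\mathrm E[f(X_k)|\mathcal F_t]$ is a martingale.

Given $\mathcal F_{t-1}$, the increment $\Delta_t$ has mean zero and takes a single value on $\{\xi_t=0\}$. So

$$\mathrm E[(1-\xi_t)|\Delta_t|\mid\mathcal F_{t-1}]=\big|\mathrm E[(1-\xi_t)\Delta_t\mid\mathcal F_{t-1}]\big|=\big|\mathrm E[\xi_t\Delta_t\mid\mathcal F_{t-1}]\big|,$$

and therefore

$$\mathrm E|\Delta_t|\le2\,\mathrm E[\xi_t|\Delta_t|]. \tag{5}$$

*Variation within a block.* Cut time into blocks $(t_{i-1},t_i]$, with $0=t_0<\cdots<t_b=k$, closing a block as soon as its sum of $\kappa_t$ reaches $\Lambda$. Each block has sum at most $2\Lambda$, and each block but the last has sum at least $\Lambda$. Put $T_i=\mathrm E|V_{t_i}-V_{t_{i-1}}|$.

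Fix a block $i$. The process $Y_t=|V_t-V_{t_{i-1}}|$, for $t\ge t_{i-1}$, is a submartingale in $[0,1]$. For $t$ in the block we have $|\Delta_t|\le Y_t+Y_{t-1}$, and

$$\mathrm E[\xi_tY_t]\le\mathrm E[\xi_tY_{t_i}],\qquad\mathrm E[\xi_tY_{t-1}]=\kappa_t\mathrm EY_{t-1}\le\kappa_tT_i.$$

Let $\Xi$ be the sum of $\xi_t$ over the block. By independence, $\mathrm Ee^\Xi\le e^{2\Lambda(e-1)}\le e^{4\Lambda}$. Also $\Xi Y_{t_i}\le5\Lambda Y_{t_i}+e^{\Xi-5\Lambda}$. Inequality 5 now gives

$$\sum_{t=t_{i-1}+1}^{t_i}\mathrm E|\Delta_t|\le2\,\mathrm E[\Xi Y_{t_i}]+4\Lambda T_i\le14\Lambda T_i+2e^{-\Lambda}. \tag{6}$$

*Variation across blocks.* Each $T_i$ is at most $2\mu$. We use this for the first block and the last two.

Let $P$ be the set of even indices in $\{2,\ldots,b-2\}$, or the set of odd ones, and suppose it is non-empty. Let $P'=\{i\pm1:i\in P\}$, and let $\mathcal H$ be generated by the maps in the blocks of $P'$. Define

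$$V'_t=\mathrm E[f(X_k)\mid\mathcal F_t\vee\mathcal H].$$

For $i\in P$, the maps in block $i$ are independent of $\mathcal F_{t_{i-1}}\vee\mathcal H$, so

$$\mathrm E[V'_{t_i}-V'_{t_{i-1}}\mid\mathcal F_{t_i}]=V_{t_i}-V_{t_{i-1}}.$$

The maps in block $i+1$ are $\mathcal H$-measurable, so $V'_{t_i}=V'_{t_{i+1}}$. By Jensen's inequality,

$$\sum_{i\in P}T_i\le\mathrm E\sum_{i\in P}|V'_{t_{i+1}}-V'_{t_{i-1}}|. \tag{7}$$

Condition on $\mathcal H$. Then $(X_{t_j})_{j\in P'}$ is a Markov chain with at most $k$ transitions. The variables $V'_{t_j}$ are $[0,1]$-valued functions of its states, and form a martingale with mean $\mathrm E[f(X_k)|\mathcal H]$.

If every block of $P'$ contains a non-injective map, each $X_{t_j}$ lies in the image of a known non-injective composition, and takes at most $N-1$ values. The induction hypothesis then bounds the conditional expectation of the sum on the right of inequality 7 by $K'(\mathrm E[f(X_k)|\mathcal H]+\beta)$.

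A block of $P'$ contains only permutations with probability $\prod_t(1-\kappa_t)\le e^{-\Lambda}$. So the remaining case has probability at most $ke^{-\Lambda}$, and in it the sum is at most $k$. Hence

$$\sum_{i\in P}T_i\le K'(\mu+\beta)+\beta.$$

Summing inequality 6 over all blocks, and using both parities, we get

$$\sum_{t=1}^k\mathrm E|\Delta_t|\le14\Lambda\big(6\mu+2K'(\mu+\beta)+2\beta\big)+2\beta\le112\Lambda K'(\mu+\beta).\qquad\square$$

### 4.2. Stability of the Joint Belief

**Corollary 4.** *Let $k\le n$, and let $A_1,\ldots,A_k$ and $B_1,\ldots,B_k$ be $N\times N$ stochastic matrices with $|B_t-A_t|\le\delta\min(A_t,B_t)+4\tau$. For every $f\in[0,1]^N$,*

$$\theta_1B_1\cdots B_kf\le e^{\delta K}\left(\theta_1A_1\cdots A_kf+\tfrac12Z^{-3}\right).$$

*Proof.* For $0\le\lambda\le1$ put $C_t=(1-\lambda)A_t+\lambda B_t$, $f_t=C_{t+1}\cdots C_kf$ and $\phi(\lambda)=\theta_1f_0$. Let $X_t$ be the chain with transitions $C_t$ and $X_0\sim\theta_1$. The rows of $B_t-A_t$ sum to zero, so

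$$\phi'(\lambda)=\sum_{t=1}^k\sum_{x,y}\Pr(X_{t-1}=x)\,(B_t-A_t)(x,y)\,\big(f_t(y)-f_{t-1}(x)\big).$$

We have $|B_t-A_t|\le\delta C_t+4\tau$. Apply theorem 3 with $\Lambda=5L$, for which $e^{-\Lambda}\le\tau$, to get

$$\phi'\le\delta\sum_{t=1}^k\mathrm E|f_t(X_t)-f_{t-1}(X_{t-1})|+4nN\tau\le\delta K(\phi+n^2\tau)+4nN\tau.$$

Since $\delta K\le1$ and $n^2+4nN\le Z^2/2$, this is at most $\delta K\phi+\frac12Z^{-3}$. Integrating the derivative of $e^{-\delta K\lambda}\phi(\lambda)$ over $[0,1]$ proves the claim. $\square$

We can thus replace any number of segments of a word at once, for a price which does not grow with their number.

**Corollary 5.** *Let $u=u_1\cdots u_k$ and $v=v_1\cdots v_k$ have length $n$, and let each word $v_i$ cover $u_i$. Then*

$$G(v)\le e^{\epsilon/(2L)}\left(G(u)+Z^{-2}\right).$$

*Proof.* Write $\alpha_i=\theta_1A_{u_1}\cdots A_{u_{i-1}}$ and $\alpha'_i=\theta_1A_{v_1}\cdots A_{v_{i-1}}$. Then

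$$\alpha'_ic_{v_i}\overset{(a)}{\le}(1+\delta)\alpha'_ic_{u_i}+4\tau\overset{(b)}{\le}(1+\delta)e^{\delta K}\left(\alpha_ic_{u_i}+\tfrac12|u_i|Z^{-2}\right)+4\tau,$$

where

(a) is the cost condition in definition 3, and

(b) is corollary 4, applied to each column of $c_{u_i}/(|u_i|Z)$.

Sum over $i$ and divide by $n$. The claim follows from equation 2, since $4\tau\le\frac12Z^{-2}$ and $(1+\delta)e^{\delta K}\le e^{2\delta K}=e^{\epsilon/(2L)}$. $\square$

### 4.3. Global Planning Algorithm

Split the horizon recursively, dividing each interval of length $\ell\ge2$ into parts of lengths $\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil$. This gives a binary tree of depth $\lceil\log_2n\rceil$. Its intervals at depth $j$ have length $\lfloor n/2^j\rfloor$ or $\lceil n/2^j\rceil$, so at most $2L$ lengths occur. We keep one set of words for each length.

Exact signatures are too long to store, so we keep approximations $(\hat A_u,\hat c_u)$ whose entries are non-negative multiples of $Z^{-9}$. After each use of equation 2 we round all entries down, and restore each row sum of $\hat A_u$ to 1 by increasing one entry. This changes each row of $\hat A_u$ by at most $\zeta=Z^{-8}$ in $\ell_1$ norm, and each entry of $\hat c_u$ by at most $\zeta$. The signatures of single steps are computed to the same accuracy.

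---
**Algorithm 2** Global Bounded Planning

**Input:** $\theta_1,p,\sigma,d,n,\epsilon,\eta$
**Output:** a set $\mathcal Q_n$ of words, with bounds $\hat G$

1. Compute $\mathcal Q_1$ (alg. 1) and its rounded signatures.
2. For each length $\ell\ge2$ in the tree, in increasing order:
   - Compute the rounded signature of $uv$, for all $u\in\mathcal Q_{\lfloor\ell/2\rfloor}$ and $v\in\mathcal Q_{\lceil\ell/2\rceil}$ (eq. 2).
   - For each cell containing such a signature, put one corresponding word in $\mathcal Q_\ell$, stored as two pointers.
3. Return each $v\in\mathcal Q_n$ with $\hat G(v)=\frac1n\theta_1\hat c_v+\tau$.

---

The transition $q_t$ of a returned policy is retrieved by following at most $\lceil\log_2n\rceil$ pointers.

**Theorem 6.** *Algorithm 2 takes $L^{O(N^3)}\epsilon^{-O(N^2)}s^{O(1)}$ bit operations, with absolute implied constants. Every $v\in\mathcal Q_n$ satisfies $J(q^v)\le\hat G(v)$. For every policy $q$, some $v\in\mathcal Q_n$ satisfies*

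$$J(q^v)\le\hat G(v)\le(1+\epsilon)J(q)+\eta$$

*in all four coordinates.*

*Proof.* We first bound the rounding errors. Multiplication by a stochastic matrix, on either side, does not increase the largest $\ell_1$ norm of a row. By induction, the rows of $\hat A_u-A_u$ therefore have norm at most $(2|u|-1)\zeta$.

We claim that the entries of $\hat c_u-c_u$ are at most $2|u|^2Z\zeta$ in absolute value. Before rounding, the error for a word $uv$ is

$$(\hat c_u-c_u)+\hat A_u(\hat c_v-c_v)+(\hat A_u-A_u)c_v.$$

By induction its entries are at most $2Z\zeta(|u|^2+|v|^2+|u||v|)$ in absolute value, and adding $\zeta$ stays within the claimed bound.

Since $2n^2Z\zeta\le\tau$, every computed entry is within $\tau$ of its true value. By inequality 4, each concatenation examined for length $\ell$ is covered by a member of $\mathcal Q_\ell$. By theorem 1, each $v\in\mathcal Q_n$ satisfies

$$J(q^v)\le G(v)\le\hat G(v)\le G(v)+2\tau.$$

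Now fix a policy $q$, and take the word $u$ given by theorem 1. We change it in rounds. In the first round, replace every step by a member of $\mathcal Q_1$ which covers it (theorem 2).

Then take the depths $j=\lceil\log_2n\rceil-1,\ldots,0$ in turn. When depth $j$ is reached, both children of each internal node at that depth hold stored words. The algorithm has examined their concatenation, so a stored word covers it. Replace the words at all these nodes simultaneously, leaving the leaves of depth at most $j$ unchanged.

After at most $L$ rounds we have a word $v\in\mathcal Q_n$. Every word covers itself, so corollary 5 applies to each round, and

$$G(v)\le e^{\epsilon/2}\left(J(q)+Z^{-1}+LZ^{-2}\right)\le(1+\epsilon)J(q)+4/Z.$$

Since $4/Z+2\tau\le\eta$, the approximation claim follows.

Finally, the algorithm examines at most $2L\Gamma^2$ concatenations. Computing and locating each signature takes $\mathrm{poly}(N,L/\delta)$ time. As $L/\delta=L^{O(N)}/\epsilon$, this and theorem 2 give the running time. $\square$

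**Corollary 7.** *One scan of the output of algorithm 2 finds either of the following.*

*(a) For any rational multipliers, a policy with $\mathcal L_n\le(1+\epsilon)\mathcal L^*_n+(1+\gamma)\eta$.*

*(b) For any rational capacities, a policy with $\mathcal D\le(1+\epsilon)\mathcal D^*(R_M,R_S)+\eta$ which is feasible for $(1+\epsilon)R_M+\eta$ and $(1+\epsilon)R_S+\eta$.*

*Proof.* For (a), minimize the inner product of $\hat G(v)$ with $(1,\gamma_C,\gamma_M,\gamma_S)$. For (b), minimize the first coordinate of $\hat G(v)$ among the words whose other coordinates satisfy constraints 1 for the enlarged capacities. In each case, theorem 6 applied to an optimal policy gives a candidate which meets the stated bound. $\square$

Part (b) does not rely on convexity of the rate-distortion region. If capacities $R_M,R_S\ge\eta$ must be met exactly, we apply it to $(R_M-\eta)/(1+\epsilon)$ and $(R_S-\eta)/(1+\epsilon)$, and compete with the optimum at those capacities.

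Replacing $\eta$ by $\eta/n$ changes $L$ only by a constant factor. The same guarantees therefore hold for total costs and total information. This matters when the world changes slowly, and useful sensing rates are very small.

## 5. Hard Instances

Since $\mathcal L_n^*\le1$, corollary 7 gives additive error $\epsilon$ in time polynomial in the input length and $1/\epsilon$, for fixed $|\mathcal W|$ and $|\mathcal M|$. We now show that fixing only one of them is not enough. This also confirms the expectation of Fox & Tishby that the problem has hard instances.

Both constructions are passive, with $n=2$ and constant $M_0$. The world state records a phase, which moves from 1 to 2 and stays there. The distortion is affine in each distribution $q_t(\cdot|m,o)$, so its unconstrained minimum is attained by a deterministic policy. We also use

$$\mathcal D\le\mathcal L_n\le\mathcal D+\gamma\log|\mathcal M|. \tag{8}$$

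### 5.1. Two Memory States

**Theorem 8.** *Fix any multipliers with $\gamma\le1/400$. It is NP-hard to find a policy with $\mathcal L_n\le\mathcal L^*_n+1/400$, even for Passive POMDPs with $|\mathcal M|=2$ and $n=2$.*

*Proof.* Take a weighted graph whose maximum cut has a fraction $\chi\ge1/2$ of the weight. Draw an edge in proportion to its weight, and orient it uniformly as $(U',V)$. Draw an independent fair bit $B$. Let $U=U'$ if $B=1$, and $U=V$ otherwise.

Set $W_t=(t,U,V,B)$, $O_1=U$ and $O_2=V$. The cost is 0 in phase 1, and is the indicator of $M_2\ne B$ in phase 2.

A deterministic policy has $M_1=x_U$ and $M_2=h_V(M_1)$, for bits $x_u$ and Boolean functions $h_v$. Since $B$ is independent of $V$, a constant $h_v$ errs with conditional probability $1/2$. One of the two non-constant functions does at least as well, so we may take $M_2=x_U\oplus y_V$. The error probability is then

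$$\tfrac12\Pr(x_V\ne y_V)+\tfrac12\Pr(x_{U'}=y_V)\ge\tfrac12\Pr(x_{U'}=x_V),$$

with equality for $y=x$. The least distortion is therefore $(1-\chi)/4$.

By inequality 8, a policy as in the theorem has $\chi-0.017\le1-4\mathcal D\le\chi$. Its distortion can be computed exactly, so it approximates $\chi$ within a factor $0.96$. Any constant factor above $16/17$ is NP-hard to achieve (Håstad, 2001). $\square$

### 5.2. Fourteen World States

**Theorem 9.** *Let positive multipliers be part of the input. Unless P = NP, no algorithm finds a policy with $\mathcal L_n\le\mathcal L^*_n+\epsilon$ in time polynomial in the input length and $1/\epsilon$, even for Passive POMDPs with $|\mathcal W|=14$ and $n=2$.*

*Proof.* Given three-element subsets $S_1,\ldots,S_m$ of $\{1,\ldots,3k\}$, with $m\ge k\ge2$, it is NP-complete to decide whether $k$ of them cover all the elements (Garey & Johnson, 1979).

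Put $x_u=u/(3k)$, and let $U$ be a uniform element. Given $U$, draw six independent bits with mean $x_U$, and let $Y$ be their sum. Set $W_t=(t,Y)$ and $\mathcal M=\{1,\ldots,m\}$. The first observation is $U$, emitted by its conditional distribution given $Y$. The second observation is constant.

Let $z_{j,1},\ldots,z_{j,6}$ list the numbers $x_u$, $u\in S_j$, each twice. Let $b(y,j)\in[-1,1]$ be the average of $\prod_i(\omega_i-z_{j,i})$ over the strings $\omega\in\{0,1\}^6$ of weight $y$. Given $U$ and $Y$, the six bits are uniform over the strings of weight $Y$, so

$$\mathrm E[b(Y,j)|U]=\prod_{u\in S_j}(x_U-x_u)^2.$$

Let $d((1,y),j)$ be the indicator of $j>k$, and let $d((2,y),j)=(1+b(y,j))/2$. Since $M_2$ is independent of $Y$ given $U$,

$$\mathcal D=\frac14+\frac12\Pr(M_1>k)+\frac14\,\mathrm E\prod_{u\in S_{M_2}}(x_U-x_u)^2.$$

If there is a cover, let $M_1$ be the position in the cover of the set containing $U$, and let $M_2$ be the index of that set. Then $\mathcal D=1/4$.

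If there is none, a deterministic policy either has $M_1>k$ for some element, or uses at most $k$ sets and misses an element. Every policy then has $\mathcal D\ge1/4+g$, where $g=(3k)^{-7}/4$.

Choose positive multipliers with $\gamma=g/(2m)$, and let $\epsilon=g/4$. By inequality 8, the returned policy has $\mathcal D<1/4+g$ exactly when a cover exists. $\square$

## 6. Conclusion

For fixed numbers of world and memory states, the local guarantee for bounded planning can be replaced by a global one. It covers the constrained problem, with an arbitrarily small slack in the rates, as well as the Lagrangian. The running time remains polynomial when the horizon is written in binary, and the world may be passive or controlled. Unless P = NP, no such scheme exists when either number of states is unbounded.

The exponents in theorem 6 are large, and we do not propose algorithm 2 as a practical substitute for local iteration. We do not know how far they can be reduced, or whether the slack in the rates can be removed.

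## References

Blahut, R. E. Computation of channel capacity and rate-distortion functions. *IEEE Transactions on Information Theory*, 18(4), 1972.

Bose, S., Ibsen-Jensen, R., and Totzke, P. Bounded-memory strategies in partial-information games. In *LICS*, 2024. arXiv:2405.09406.

Brody, J. and Verbin, E. The coin problem and pseudorandomness for branching programs. In *FOCS*, 2010.

Chatterjee, K., Lurie, D., Saona, R., and Ziliotto, B. Uniform value and decidability in ergodic blind stochastic games. arXiv:2405.12583, 2024.

Cohen, G., Ganor, A., and Raz, R. Two sides of the coin problem. ECCC TR14-023, 2014.

Cover, T. M. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics*, 40(3), 1969.

Fox, R. and Tishby, N. Bounded planning in passive POMDPs. In *ICML*, 2012. arXiv:1206.6405.

Garey, M. R. and Johnson, D. S. *Computers and Intractability*. Freeman, 1979.

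Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Håstad, J. Some optimal inapproximability results. *Journal of the ACM*, 48(4), 2001.

He, Z., Charalambous, C. D., and Stavrou, P. A. A new finite-horizon dynamic programming analysis of nonanticipative rate-distortion function for Markov sources. arXiv:2411.11698, 2024.

Hellman, M. E. and Cover, T. M. Learning with finite memory. *Annals of Mathematical Statistics*, 41(3), 1970.

Kutay, E., Eryilmaz, A., and Shroff, N. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

Lovejoy, W. S. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 39(1), 1991.

Madani, O., Hanks, S., and Condon, A. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

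O'Cinneide, C. A. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65, 1993.

Papadimitriou, C. H. and Yannakakis, M. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

Steinberger, J. The distinguishability of product distributions by read-once branching programs. In *CCC*, 2013.

Steinke, T., Vadhan, S., and Wan, A. Pseudorandomness and Fourier growth bounds for width 3 branching programs. arXiv:1405.7028, 2014.

Tanaka, T., Sandberg, H., and Skoglund, M. Transfer-entropy-regularized Markov decision processes. arXiv:1708.09096, 2017.
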